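\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm d}

\title{In-Context Score Operator Learning from Few Samples per Task}
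\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An in-context diffusion model generates from an unseen distribution after reading $n$ samples of it. Existing guarantees for such models use training episodes as long as this context. We study what can be achieved when every training task supplies only $B$ samples, where $B$ may stay fixed as $n$ grows. Suppose that the tasks have bounded density ratios and form an unknown nonlinear family of covering dimension $k$, and let $b=\lfloor B/2\rfloor$. We prove that, for fixed $B$, polynomially many tasks and a polynomially small time cutoff, the minimax excess score-matching risk lies between
\[
n^{-1+\frac{k}{b+1+2k}}\qquad\text{and}\qquad n^{-1+\frac{k}{b+1+k}}
\]
up to logarithmic factors. The distance from the parametric exponent is therefore asymptotic to $2k/B$, whatever the intrinsic and ambient dimensions of the data. With enough tasks, order $\log n/\log\log n$ samples per task are necessary and sufficient for risk $\mathrm{polylog}(n)/n$. These rates hold although the meta-distribution is not identifiable. The upper bound rests on a dimension-free geometric theorem: a polynomial of degree $2b$ can certify that a set has low entropy at the geometric mean of $b$ of its covering radii. The lower bound uses Newton polytopes of nonnegative polynomials to hide a task at nearly the same scale.
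\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process, and the reversal is driven by the score of the target distribution \cite{ho,song}. Few-shot and in-context versions replace the single target by a family of targets \cite{giannone,xu,fu}. One model is trained on many related distributions, called tasks. At test time it reads $n$ samples from a new task and returns an estimate of that task's score.

Xu, Shen, Lu, Liao and Lai \cite{xu} formulated this problem as the learning of a score operator. They proved a context error of order $n^{-2/(d+6)}$ for data on a $d$-dimensional manifold, by comparison with a kernel estimator that needs no training. Their experiments suggest that the complexity of the task family also governs performance. Indeed, Fu et al.\ \cite{fu} proved that pretraining yields a nearly parametric rate for finite-dimensional families. In both works, every training task supplies at least $n+1$ samples.

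That requirement can be restrictive. A simulation archive may contain many physical configurations and only a few runs of each, and a collection of drawings may contain many authors and only a few drawings by each. The bound of \cite{xu} indicates that extra samples within tasks cannot replace tasks. We ask the converse question: \emph{how far can extra tasks replace samples within tasks?} There is a clear obstacle. With $B$ samples per task, even infinitely many tasks reveal only the first $B$ moments of the meta-distribution. Identifying a mixture of $M$ tasks can require $B=2M-1$ \cite{vs}, and describing a $k$-dimensional family to accuracy $n^{-1/2}$ takes $M\approx n^{k/2}$ tasks.

In this work, we show that generation needs far fewer samples per task than identification does. The key observation is that a few moments, although they do not determine the meta-distribution, force \emph{every} meta-distribution with those moments to concentrate near a set of small entropy. One can therefore train against the hardest meta-distribution consistent with the short episodes. Our main contributions are as follows.
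\begin{itemize}
\item We construct, for any subset of a Euclidean ball, a nonnegative form of degree $2b$ that is small on the set and whose sublevel sets have small covers (Theorem~\ref{thm:cert}). The resolution of the cover is the geometric mean of $b$ covering radii of the set.
\item We give a score operator that uses $2b$ samples per task and has risk $\widetilde O(n^{-1+k/(b+1+k)})$ (Theorem~\ref{thm:upper}). It is not told the task family, its dimension $k$, or the data manifold.
\item We prove that no learner has risk below $n^{-1+k/(b+1+2k)}$, up to logarithms, however many tasks it sees (Theorem~\ref{thm:lower}). Hence the rate $n^{-1+\gamma}$ costs $2k/\gamma+O(k+1)$ samples per task.
\item We show that the threshold for risk $\mathrm{polylog}(n)/n$ is $B\asymp\log n/\log\log n$, and that with short episodes the rate $n^{-1+\gamma}$ costs $n^{\Theta(1/\gamma)}$ tasks.
\end{itemize}
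The results concern sample complexity. We make no claim about running time or gradient-based training.

\subsection{Related work}

Attention can realize the empirical score of a context \cite{xu,adibi}. Fu et al.\ \cite{fu} show that a pretrained diffusion transformer learns the posterior predictive distribution and attains total variation error $\sqrt{\log n/n}$ on H\"older families of positive densities. After rescaling, their families satisfy our assumptions. Shi et al.\ \cite{shi} measure a nonlinear family of regression tasks by its covering dimension, as we do. The training and test lengths agree in \cite{xu,fu,shi}. Wang and Wang \cite{wang} allow different lengths under a shared spectral structure. Cannella et al.\ \cite{cannella} study length generalization and least favorable pretraining priors in Poisson empirical Bayes.

Small tasks are well studied when the tasks share a linear representation \cite{tripuraneni,aliakbarpour}. For finite mixtures of regressions, Kong et al.\ \cite{kong} learn a subspace from small tasks and then cluster larger ones. In our setting, reduction to a subspace corresponds to $b=1$ and gives the rate $n^{-2/(2+k)}$.

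The closest mathematical result is due to Diakonikolas and Kane \cite{dk}. They show that the near-zero set of a space of degree-$b$ forms of codimension $M$ has entropy $\widetilde O(b^2M^{1/b})$, and they use this to learn $M$-component mixtures from moments that do not identify them. We take from them the idea of passing from moments to a cover. For a continuous family, applying this idea at a single scale gains nothing from large $b$. A form that vanishes on an $\epsilon$-net has size about $\epsilon$ on the family, and this locates a point only to within $s=\epsilon^{1/b}$. The resulting entropy is $\epsilon^{-k/b}=s^{-k}$ for every $b$. Theorem~\ref{thm:cert} lowers it to $s^{-2k/(b+1)}$. Its proof combines chaining with high-order vanishing, in the spirit of the method of multiplicities \cite{dkss}.

We also use several classical tools: robust Bayes rules \cite{gd}, progressive mixtures \cite{yb}, small sample spaces with limited independence \cite{abi}, Assouad's method \cite{tsybakov}, and the evenness of the vertices of the Newton polytope of a nonnegative polynomial \cite{reznick}.

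\paragraph{Organization.} Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} defines the learner. Section~\ref{sec:thm} presents the theorems and outlines their proofs. Section~\ref{sec:conclusion} discusses limitations. The appendices contain the full proofs.

\section{Problem Setup}\label{sec:setup}

We use the diffusion and the loss of \cite{xu}, and change the way in which training data are collected.

\subsection{Background on Diffusion Models}

Let $\beta(t)=\beta_0+(\beta_1-\beta_0)t$ with $0<\beta_0\le\beta_1$. Put $\alpha(t)=\exp(-\frac12\int_0^t\beta)$ and $\sigma^2(t)=1-\alpha^2(t)$. For a distribution $\rho$ on $\R^D$, let $\rho_t$ be the law of
\[
\bx(t)=\alpha(t)\bx+\sigma(t)\eps,\qquad \bx\sim\rho,\quad\eps\sim\mathcal N(0,I).
\]
Write $p_{\rho,t}$ for its density and $S_\rho(\cdot,t)=\nabla\log p_{\rho,t}$ for its score. Times are restricted to $[\delta,1]$, where $0<\delta\le1/2$. The reverse SDE with score $S_\rho$, started from $\rho_1$, has law $\rho_\delta$ at time $\delta$.

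\subsection{In-Context Score Function Learning from Short Episodes}

Tasks are drawn from a meta-distribution $\mu\in\mathcal P(\mathcal P(\R^D))$. A score operator $T$ maps a context $\bx^{(1:n)}$ to a function on $\R^D\times[\delta,1]$. Its excess denoising score-matching risk, written $\mathcal L_n(T)-\mathcal L(T^*)$ in \cite{xu}, is
\[
\mE_n(T)=\E\big\|T(\bx^{(1:n)})(\bx(t),t)-S_\rho(\bx(t),t)\big\|_2^2 .
\]
Here $\rho\sim\mu$, the context and the clean query $\bx$ are i.i.d.\ from $\rho$, and $t\sim\mathrm U[\delta,1]$.

The training set $\mathfrak S$ consists of $K\ge1$ independent episodes. Each episode draws a task from $\mu$ and records $B$ i.i.d.\ samples from it. The tasks themselves are not observed. We are interested in $B\ll n$.

\begin{assumption}[Regularity of the tasks]\label{ass:reg}
There are constants $d\ge1$, $A_\mM\ge1$ and $\Lambda\ge2$ such that the following hold.
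\begin{enumerate}
\item A compact set $\mM$ in the unit ball of $\R^D$ can be covered by $A_\mM h^{-d}$ balls of radius $h$, for every $h\in(0,1]$.
\item There are a probability measure $\bar\rho$ on $\mM$ and a family $\mS$ of tasks with $\mu(\mS)=1$ such that $\Lambda^{-1}\le\rd\rho/\rd\bar\rho\le\Lambda$ for all $\rho\in\mS$.
\end{enumerate}
\end{assumption}

The second condition is the quasi-uniformity of \cite{xu}, with a constant common to all tasks. No smoothness is assumed. We measure the distance between tasks by the $L^2(\bar\rho)$ distance between their densities, which is equivalent here to the Hellinger distance. An $\epsilon$-net of a set is a subset that comes within distance $\epsilon$ of all its points. The covering radii of the task family are
\[
r(M)=\inf\{\epsilon:\ \mS\text{ has an $\epsilon$-net with at most $M$ elements}\}.
\]

\begin{assumption}[Dimension of the task family]\label{ass:dim}
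There are $A,k>0$ such that $r(M)\le AM^{-1/k}$ for all integers $M\ge1$.
\end{assumption}

For example, this holds if the density is a Lipschitz function of an unobserved parameter in $[0,1]^k$. Fix $D$ and the constants in both assumptions. The minimax risk is
\[
\mR(n,K,B)=\inf_{\mathfrak S\mapsto T_{\mathfrak S}}\ \sup_\mu\ \E_{\mathfrak S}\,\mE_n(T_{\mathfrak S}),
\]
where the infimum is over all learners and the supremum is over all $\mu$ satisfying both assumptions.

\section{Methodology}\label{sec:method}

The learner uses $d$, $\Lambda$, $\delta$, the test length $n\ge2$, and an integer $1\le b\le B/2$. Set
\begin{equation}\label{eq:param}
N=\big\lceil(\sqrt n/\sigma(\delta))^{d+2}\big\rceil,\qquad \tau=\tfrac12(n^2N)^{-b},\qquad L=2\Lambda^2 .
\end{equation}

\paragraph{Codebook.}
Take one sample from each of the first $N$ episodes, and call these $\bc_1,\dots,\bc_N$. The label $z(\bx)\in[N]$ of a point is the index of its nearest codeword, with ties resolved by the smallest index.

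\paragraph{Consistent priors.}
Form the empirical law on $[N]^{2b}$ of the first $2b$ labels in the remaining episodes. Let $\hat Q$ be its image under the Markov kernel that replaces each label, independently with probability $1/n$, by a uniform label. Let $\hat\pi$ be the first marginal of $\hat Q$, so that $\hat\pi\ge1/(nN)$. Define
\[
\mQ=\{p\in\mathcal P([N]):\hat\pi/L\le p\le L\hat\pi\},\qquad
\mC=\Big\{\nu\in\mathcal P(\mQ):\Big\|\int p^{\otimes2b}\,\rd\nu(p)-\hat Q\Big\|_1\le\tau\Big\}.
\]
The set $\mC$ is convex and weakly compact.

\paragraph{Least favorable prior.}
Write $\|p\|_{\hat\pi}^2=\sum_zp(z)^2/\hat\pi(z)$. For a prior $\nu$ on $\mQ$ and a predictor $q:[N]^n\to\mQ$, let
\[
\mB(\nu,q)=\int\E_{\bz\sim p^{\otimes n}}\|p-q(\bz)\|_{\hat\pi}^2\,\rd\nu(p),\qquad\mB(\nu)=\min_q\mB(\nu,q).
\]
The minimum is attained by the posterior predictive distribution
\begin{equation}\label{eq:pred}
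q_\nu(\bz)=\frac{\int p\,\prod_{i=1}^np(z_i)\,\rd\nu(p)}{\int\prod_{i=1}^np(z_i)\,\rd\nu(p)} .
\end{equation}
Both $q_\nu$ and $\mB(\nu)$ are continuous in $\nu$, since all elements of $\mQ$ are bounded below. Let $\hat\nu$ maximize $\mB$ over $\mC$. If $\mC$ is empty, let $\hat\nu$ be the point mass at $\hat\pi$.

\paragraph{Score operator.}
Given a context, let $\hat q=q_{\hat\nu}(z(\bx^{(1)}),\dots,z(\bx^{(n)}))$ and $\tilde\rho=\sum_z\hat q(z)\delta_{\bc_z}$. The learned operator returns the score of $\tilde\rho$:
\begin{equation}\label{eq:operator}
\hat T(\bx^{(1:n)})(\bx,t)=-\frac1{\sigma^2(t)}\left[\bx-\alpha(t)
\frac{\sum_z\bc_z\,\hat q(z)\,e^{-\|\bx-\alpha(t)\bc_z\|^2/(2\sigma^2(t))}}{\sum_z\hat q(z)\,e^{-\|\bx-\alpha(t)\bc_z\|^2/(2\sigma^2(t))}}\right].
\end{equation}
This has the Gaussian-kernel attention form studied in \cite{xu}. The query now attends to stored codewords, and the context determines their weights. It is also the population minimizer of the denoising loss on synthetic episodes of length $n$ drawn from $\hat\nu$, with labels as context tokens.

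\begin{algorithm}[H]
\caption{Training from Short Episodes}\label{alg:train}
\begin{algorithmic}[1]
\State Build the codebook and the smoothed law $\hat Q$ of $2b$ labels from one task.
\State Among the priors consistent with $\hat Q$, choose $\hat\nu$ with the largest Bayes risk at length $n$.
\State \Return the operator $\hat T$ in \eqref{eq:operator}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:thm}

Section~\ref{sec:cert} gives the geometric result that explains why all consistent priors are easy. Section~\ref{sec:main} states and interprets the statistical bounds, and Section~\ref{sec:outline} outlines their proofs. From now on $|\cdot|$ denotes the Euclidean norm of a vector.

\subsection{Understanding Short Episodes: From Moments to Covers}\label{sec:cert}

An episode of length $2b$ gives an unbiased estimate of any polynomial of degree $2b$ in the task. We therefore look for one such polynomial that is small on the task family and can be small only on a set of low entropy.

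\begin{theorem}[Polynomial certificate of low entropy]\label{thm:cert}
Let $S$ be a nonempty subset of the unit ball $\mathbb B\subset\R^N$, and let $b,m\ge1$ be integers. Let $a_1\ge\dots\ge a_b\ge0$, and suppose that $S$ has an $a_j$-net with at most $m^j$ points for each $j$. Then there is a $2b$-linear form $\mathbb F$ on $\R^N$ with $|\mathbb F(u_1,\dots,u_{2b})|\le\prod_i|u_i|$ such that $F(\theta)=\mathbb F(\theta,\dots,\theta)$ is nonnegative and has the following properties.
\begin{enumerate}
\item[(i)] $F(\theta)\le b^{2b}(a_1\cdots a_b)^2$ for all $\theta\in S$.
\item[(ii)] For every $s\in(0,1]$, the set $\{\theta\in\mathbb B:F(\theta)\le s^{2b}\}$ has a $56bs$-net with at most $(2bm/s)^{Cb^2m}$ points.
\end{enumerate}
The constant $C$ is absolute.
\end{theorem}

Suppose that a distribution on $\mathbb B$ has the same moments of order $2b$ as some distribution on $S$. Up to logarithms and factors polynomial in $b$, it then concentrates within distance $(a_1\cdots a_b)^{1/b}$ of a set of entropy $m$. A subspace of dimension $m$ only guarantees distance $a_1$. For a $k$-dimensional set, the resolution improves from $m^{-1/k}$ to $m^{-(b+1)/(2k)}$.

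The proof, in Appendix~\ref{app:cert}, projects to a random space of dimension about $bm$. There, one can afford to impose vanishing to order $b$ on the coarsest net, to order $b-1$ on the next net, and so on down to simple vanishing on the finest net. Each net contributes one factor $a_j$.

\subsection{Generalization Error Analysis}\label{sec:main}

\begin{theorem}[Generalization error]\label{thm:upper}
Suppose that Assumption~\ref{ass:reg} holds, $n\ge2$, $1\le b\le B/2$ and $K\ge N+16N^{6b}n^{8b}$. Then Algorithm~\ref{alg:train} satisfies
\begin{equation}\label{eq:oracle}
\E_{\mathfrak S}\,\mE_n(\hat T)+\E\,\KL(\rho_\delta\|\tilde\rho_\delta)
\le C\inf_{m\in\mathbb N}\left\{\frac{b^2m\log(bmn)}{n}+b^4\Big(\prod_{j=1}^br(m^j)\Big)^{2/b}\right\},
\end{equation}
where $C$ depends only on $\Lambda,A_\mM,\beta_0$. If Assumption~\ref{ass:dim} also holds, the right side is at most
\begin{equation}\label{eq:rate}
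C'b^2\log(bn)\;n^{-1+\frac k{b+1+k}},
\end{equation}
where $C'$ depends also on $A$ and $k$.
\end{theorem}

The required number of tasks is $(n/\delta)^{O(db)}$. The cutoff $\delta$ and the data dimension $d$ enter only through this number, and $D$ does not enter at all.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\delta\le n^{-3}$.
\begin{enumerate}
\item[(a)] Let $b\ge1$ and $B\le2b+1$. For all $n\ge n_0$ and all $K$,
\[
\mR(n,K,B)\ge\frac{c}{\log^5n}\;n^{-1+\frac k{b+1+2k}} .
\]
Here $c>0$ and $n_0$ depend only on $b,A,k,\beta_1$.
\item[(b)] Let $h\ge1$ be an integer. Suppose that $B\le2h+1$, or that $K\big(Bn^{-2h/(2h+k)}\big)^{h+1}\le1$. For all $n\ge n_0$,
\[
\mR(n,K,B)\ge\frac c{\log n}\;n^{-1+\frac k{2h+k}} .
\]
Here $c>0$ and $n_0$ depend only on $A,k,\beta_1$.
\end{enumerate}
\end{theorem}

Some restriction on $\delta$ is needed, because for fixed $\delta$ and $d$ the untrained kernel estimator already has risk $O(1/n)$ \cite{xu}. Taking $\delta=n^{-3}$, we obtain the following consequences.

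\begin{enumerate}
\item \emph{A constant number of samples per task gives a nearly parametric rate.} Fix $B\ge2$, let $b=\lfloor B/2\rfloor$, and take $K$ as in Theorem~\ref{thm:upper}. Every limit point $\gamma$ of $\log(n\mR)/\log n$ satisfies
\[
\frac{b+1}k+1\ \le\ \frac1\gamma\ \le\ \frac{b+1}k+1+\min\Big\{1,\frac{b-1}k\Big\}.
\]
Thus $B\gamma\to2k$ as $B\to\infty$. For $B\in\{2,3\}$, the minimax rate is $n^{-2/(2+k)}$ up to logarithms.

\item \emph{The threshold for the parametric rate is $\log n/\log\log n$.} With enough tasks, risk $(\log n)^{O(1)}/n$ is attainable if and only if $B=\Omega(\log n/\log\log n)$. Sufficiency follows from \eqref{eq:rate} with $b=\min\{\lfloor B/2\rfloor,\lceil\log n\rceil\}$, and necessity from part (b) with $h=\lceil B/2\rceil$. In particular, $B=2\lceil\log n\rceil$ gives risk $O(\log^3n/n)$.

\item \emph{The number of tasks must grow as the exponent improves.} Suppose that $B\le\sqrt n$ and $K\le n^\lambda$. Part (b) applies with $h=\lceil\max\{4\lambda,3k/2\}\rceil$. For small $\gamma$, the rate $n^{-1+\gamma}$ therefore requires $\lambda=\Omega(k/\gamma)$. Theorem~\ref{thm:upper} attains it with $\lambda=O(dk/\gamma)$.

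\item \emph{Finite families have complexity at most $M^{1/b}$.} If $\mS$ consists of $M$ categories, take $m=\lceil M^{1/b}\rceil$ in \eqref{eq:oracle}. The second term vanishes, and the risk is $\widetilde O(b^2M^{1/b}/n)$.
\end{enumerate}

\subsection{Proof Outline}\label{sec:outline}

For a task $\rho$, let $p_\rho^0$ be the law of the label $z(\bx)$, and let $p_\rho=(1-1/n)p^0_\rho+1/(nN)$. The de Bruijn identity and the chain rule give
\begin{equation}\label{eq:decomp}
\frac{\beta_0}4\,\E_{\mathfrak S}\,\mE_n(\hat T)\le\E\,\KL(\rho_\delta\|\tilde\rho_\delta)
\le\underbrace{\frac{\E|\bx-\bc_{z(\bx)}|^2}{2\sigma^2(\delta)}}_{\text{quantization error I}}
+\underbrace{\E\,\KL(p^0_\rho\|\hat q)}_{\text{prediction error II}} .
\end{equation}
The choice of $N$ makes term I of order $1/n$.

\paragraph{Prediction error II.}
Let $\Omega$ be the event that $\|\hat Q-\int p_\rho^{\otimes2b}\rd\mu\|_1\le\tau$. It has high probability, and on it the law of $p_\rho$ belongs to $\mC$. Term II is then controlled by the next two results, proved in Appendix~\ref{app:pred}. The first is a standard saddle-point property. The second is where Theorem~\ref{thm:cert} is used.

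\begin{lemma}[Least favorable prior]\label{lem:saddle}
For every $\nu\in\mC$, we have $\mB(\nu,q_{\hat\nu})\le\mB(\hat\nu)$.
\end{lemma}

\begin{proposition}[Every consistent prior is easy]\label{prop:easy}
On $\Omega$, we have $p_\rho\in\mQ$ for all $\rho\in\mS$, and $\sup_{\nu\in\mC}\mB(\nu)$ is bounded by the right side of \eqref{eq:oracle}, with a constant depending only on $\Lambda$.
\end{proposition}

\paragraph{Lower bounds.}
We embed a neighborhood of the origin in $\R^m$ isometrically into the space of tasks. We then construct meta-distributions indexed by sign vectors $\omega\in\{\pm1\}^m$. The training data reveal almost nothing about $\omega$, so $m$ signs must be estimated from the context. Part (b) uses shifts of a small sample space with limited independence. To obtain the sharp constant in part (a), we put half the mass on one task and conceal it with sparse tasks at $b$ different scales.

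\begin{proposition}[Hiding an atom]\label{prop:hide}
For each $b\ge1$ there are $W\ge1$ and $c_b\in(0,1)$ with the following property. Let $m\ge1$, $0<a\le1/2$ and $0<t_0\le c_ba^{(b+1)/2}$. Put $x_0=t_0\one/m\in\R^m$,
\[
\Gamma=\{0\}\cup\{\pm2^l:\ l\in\mathbb Z,\ a^b/W\le2^l\le W\},
\]
\[
X=\Big\{s_0\frac{\one}m+\sum_{j=1}^bs_j\be_{i_j}:\ i\in[m]^b,\ s\in\Gamma^{b+1},\ |s_0|\le Wa,\ |s_j|\le Wa^j\ (1\le j\le b)\Big\}.
\]
Then there is a probability measure $\lambda$ on $X\cup\{x_0\}$ with $\lambda(\{x_0\})\ge1/2$, under which every monomial of degree at most $2b+1$ that has an odd exponent has mean zero.
\end{proposition}

The scale $a^{(b+1)/2}$ is the geometric mean of $a,a^2,\dots,a^b$, as in Theorem~\ref{thm:cert}. The proposition is proved in Appendix~\ref{app:hide}. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

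An in-context score operator can use a context nearly optimally after training on episodes that are exponentially shorter. For a $k$-dimensional task family, $B$ samples per task yield the exponent $-1+(2+o(1))k/B$, and no learner does better. The reason is that low-order moments constrain the entropy of a meta-distribution long before they identify it.

Several questions remain. For fixed $B\ge4$, our bounds determine $1/\gamma$ only to within an additive $1$. The exponent of the number of tasks is determined only up to a factor depending on $d$. The upper bound needs bounded density ratios and a covering condition on the entire family, so it does not cover tasks with moving supports. Finally, we do not know whether the rates can be attained in polynomial time.

\appendix
\section{Notation Table}
\begin{table}[H]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
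\midrule
$n,\ K,\ B$ & Context length, number of training tasks, samples per training task.\\
$D,\ d,\ k$ & Ambient dimension, dimension of the data, dimension of the task family.\\
$2b$ & Order of the moments used by the learner.\\
$r(M)$ & Covering radius of the task family with $M$ centers.\\
$N,\ \bc_z$ & Size of the codebook, and its codewords.\\
$p^0_\rho,\ p_\rho$ & Law of a label under $\rho$, before and after smoothing.\\
$\mQ,\ \mC$ & Admissible label distributions, and consistent priors on them.\\
$\mB(\nu),\ q_\nu$ & Bayes risk and posterior predictive distribution at length $n$.\\
$\omega\odot x$ & Coordinatewise product.\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs for Section~\ref{sec:thm}}

We first prove the geometric theorem, then the upper bound, and finally the lower bounds.

\subsection{Proof of Theorem~\ref{thm:cert}: Polynomial Certificate}\label{app:cert}

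\begin{proof}
Let $\ell=260bm$. Let $G$ be an $\ell\times N$ matrix of independent standard complex Gaussians, with $\E|G_{ij}|^2=1$. Let $\Sym^j$ be the space of symmetric tensors in $(\C^\ell)^{\otimes j}$, which has dimension $D_j=\binom{\ell+j-1}j$. We write the symmetrized tensor product by juxtaposition. It is commutative and associative, and $\|v_1\cdots v_j\|\le\prod_i|v_i|$ for vectors $v_i$.

For a unit vector $u$, the variable $|Gu|^2$ has the Gamma distribution with shape $\ell$. Its $b$th moment is $\ell(\ell+1)\cdots(\ell+b-1)=b!D_b$. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\E\|(Gu_1)\cdots(Gu_b)\|^2\le b!D_b\prod_{i=1}^b|u_i|^2 .
\end{equation}

\paragraph{Construction of the form.}
Let $S_j\subset S$ be the given $a_j$-net. Assign to each point of $S_{j+1}$ a parent in $S_j$ at distance at most $a_j$. A point $y_j\in S_j$ then determines its ancestors $y_{j-1},\dots,y_1$ and the increments
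\[
w_1=y_1,\qquad w_i=y_i-y_{i-1}\quad(2\le i\le j).
\]
Let $V_G\subset\Sym^b$ be the span of all tensors
\[
(Gw_{i_1})\cdots(Gw_{i_j})\,v,\qquad 1\le j\le b,\quad y_j\in S_j,\quad 1\le i_1\le\dots\le i_j\le j,\quad v\in\Sym^{b-j}.
\]
For each $y_j$ there are $\binom{2j-1}j\le4^j$ choices of indices. Also $D_{i-1}/D_i=i/(\ell+i-1)\le b/\ell$ for $i\le b$. Hence
\begin{equation}\label{eq:codim}
\frac{\dim V_G}{D_b}\le\sum_{j=1}^b\Big(\frac{4mb}\ell\Big)^j\le\sum_{j\ge1}65^{-j}=\frac1{64}.
\end{equation}
Let $\Pi_G$ be the orthogonal projection of $\Sym^b$ onto $V_G^\perp$, and set
\[
\mathbb F(u_1,\dots,u_{2b})=\frac1{b!D_b}\,\mathrm{Re}\,\E\big\langle\Pi_G[(Gu_1)\cdots(Gu_b)],\ \Pi_G[(Gu_{b+1})\cdots(Gu_{2b})]\big\rangle .
\]
Then $F(\theta)=\E\|\Pi_G(G\theta)^b\|^2/(b!D_b)\ge0$. The bound on $\mathbb F$ follows from the Cauchy--Schwarz inequality and \eqref{eq:holder}.

\paragraph{Smallness on $S$.}
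Given $\theta\in S$, choose $y_b\in S_b$ within $a_b$ of $\theta$ and put $w_{b+1}=\theta-y_b$. Then $\theta=w_1+\dots+w_{b+1}$, and $|w_i|\le a_{i-1}$ for $i\ge2$. Expand $(G\theta)^b$ into $(b+1)^b$ products, and sort the indices of each product as $i_1\le\dots\le i_b$.

If $i_j\le j$ for some $j$, the product lies in $V_G$. Otherwise $i_j\ge j+1$ for every $j$, so that $|w_{i_j}|\le a_j$. At most $b^b$ products are of the second kind, because they do not contain $w_1$. Minkowski's inequality and \eqref{eq:holder} give $F(\theta)^{1/2}\le b^ba_1\cdots a_b$. This proves (i).

\paragraph{A polynomial with a large leading coefficient.}
Let $\be$ be the last basis vector of $\C^\ell$. With inner products linear in their first argument, define
\[
P_G(v)=\langle v^b,\Pi_G\be^b\rangle,\qquad c_G=\langle\be^b,\Pi_G\be^b\rangle\in[0,1].
\]
Write $v=(x,y)\in\C^{\ell-1}\times\C$. Then $P_G(x,y)$ is a polynomial of degree at most $b$ in $y$, and its coefficient of $y^b$ is $c_G$. Since $\|\Pi_G\be^b\|\le1$, telescoping gives
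\begin{equation}\label{eq:lip}
|P_G(v)-P_G(v')|\le b\max(|v|,|v'|)^{b-1}|v-v'| .
\end{equation}

For a unitary matrix $U$, the matrix $UG$ has the law of $G$, and $V_{UG}=U^{\otimes b}V_G$. In computing $\E c_G$ and $\E|P_G(G\theta)|^2$, we may thus replace $\be$ by an independent uniform unit vector $u\in\C^\ell$. The average of the projection onto $u^b$ is $D_b^{-1}$ times the identity of $\Sym^b$, by Schur's lemma. Together with \eqref{eq:codim}, this yields
\begin{equation}\label{eq:avg}
\E(1-c_G)\le\frac1{64},\qquad\E|P_G(G\theta)|^2=b!\,F(\theta).
\end{equation}

\paragraph{Fixing all but one row.}
Let $\Theta$ be a finite subset of $\{\theta\in\mathbb B:F(\theta)\le s^{2b}\}$ whose pairwise distances exceed $56bs$. It suffices to bound $|\Theta|$, since a maximal such set is a net. Call $\theta\in\Theta$ \emph{good} for $G$ if
\[
c_G\ge\tfrac12,\qquad|P_G(G\theta)|^2\le32\,b!\,s^{2b},\qquad|G\theta|\le4\sqrt\ell .
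\]
By \eqref{eq:avg} and Markov's inequality, $\theta$ fails to be good with probability at most $\frac1{32}+\frac1{32}+\frac1{16}=\frac18$.

Let $G'$ consist of the first $\ell-1$ rows of $G$, and let $g$ be the last row. For each $\theta$, the conditional failure probability given $G'$ is at most $1/4$ with probability at least $1/2$. We can therefore fix $G'$ and a set $\Theta'\subset\Theta$ with $|\Theta'|\ge|\Theta|/2$ such that each $\theta\in\Theta'$ is good with probability at least $3/4$ over $g$. In particular, $|G'\theta|\le4\sqrt\ell$ on $\Theta'$.

Put $\zeta=b^{-1}(s/(8\sqrt\ell))^b$. Cover the ball of radius $4\sqrt\ell$ in $\C^{\ell-1}$ by at most $(1+8\sqrt\ell/\zeta)^{2\ell}$ balls of radius $\zeta$.

\paragraph{Counting the points above one ball.}
Fix one of these balls, with center $x$, and suppose that it contains $G'\theta$ for $J$ points $\theta\in\Theta'$. If such a point is good, then \eqref{eq:lip} gives
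\[
|P_G(x,g\theta)|\le\sqrt{32\,b!}\,s^b+b(8\sqrt\ell)^{b-1}\zeta\le7\sqrt{b!}\,s^b .
\]
Since $c_G\ge1/2$, the number $g\theta$ lies within $(14\sqrt{b!})^{1/b}s\le14\sqrt b\,s$ of one of the $b$ roots of $P_G(x,\cdot)$.

Let $Y$ be the number of good points among the $J$. Let $Z$ be the number of ordered pairs among the $J$ points, including diagonal pairs, with $|g(\theta-\theta')|\le28\sqrt b\,s$. Grouping the good points by their nearest root shows that $Z\ge Y^2/b$. For $\theta\ne\theta'$, the complex Gaussian $g(\theta-\theta')$ has modulus at most $28\sqrt b\,s$ with probability at most $(28\sqrt b\,s)^2/|\theta-\theta'|^2\le1/(4b)$. Taking expectations over $g$,
\[
\frac{9J^2}{16b}\le\frac{(\E Y)^2}b\le\E Z\le J+\frac{J^2}{4b}.
\]
Hence $J\le16b/5$. It follows that $|\Theta|\le7b(1+8\sqrt\ell/\zeta)^{2\ell}\le(2bm/s)^{Cb^2m}$, which proves (ii).
\end{proof}

\subsection{Prediction Error II}\label{app:pred}

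\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
For $\epsilon\in(0,1)$, let $\nu_\epsilon=(1-\epsilon)\hat\nu+\epsilon\nu\in\mC$. Then
\[
\mB(\hat\nu)\ge\mB(\nu_\epsilon)=(1-\epsilon)\mB(\hat\nu,q_{\nu_\epsilon})+\epsilon\mB(\nu,q_{\nu_\epsilon})\ge(1-\epsilon)\mB(\hat\nu)+\epsilon\mB(\nu,q_{\nu_\epsilon}).
\]
Thus $\mB(\nu,q_{\nu_\epsilon})\le\mB(\hat\nu)$. By \eqref{eq:pred}, $q_{\nu_\epsilon}\to q_{\hat\nu}$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Work on $\Omega$, and let $\bar p=\int p_\rho\,\rd\mu$. We have $|\hat\pi-\bar p|\le\tau\le1/(2nN)\le\bar p/2$ pointwise. Assumption~\ref{ass:reg} gives $\Lambda^{-2}\bar p\le p_\rho\le\Lambda^2\bar p$. Hence $p_\rho\in\mQ$ for every $\rho\in\mS$.

\paragraph{Euclidean coordinates.}
Define the linear map $\theta(p)=(p(z)/\sqrt{L\hat\pi(z)})_{z\in[N]}$. It sends $\mQ$ into $\mathbb B$, and $\|p-p'\|_{\hat\pi}^2=L|\theta(p)-\theta(p')|^2$. Let $V_z$ be the set of points with label $z$. Then $\hat\pi(z)\ge\bar p(z)/2\ge(1-1/n)\bar\rho(V_z)/(2\Lambda)$. By the Cauchy--Schwarz inequality on each cell,
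\[
|\theta(p_\rho)-\theta(p_{\rho'})|^2\le\frac{2\Lambda}L\sum_{z:\,\bar\rho(V_z)>0}\frac{(\rho(V_z)-\rho'(V_z))^2}{\bar\rho(V_z)}
\le\Big\|\frac{\rd\rho}{\rd\bar\rho}-\frac{\rd\rho'}{\rd\bar\rho}\Big\|^2_{L^2(\bar\rho)} .
\]
Fix $m\ge1$ and $\epsilon>0$. Apply Theorem~\ref{thm:cert} to $S=\{\theta(p_\rho):\rho\in\mS\}$ with $a_j=r(m^j)+\epsilon$, and write $\bar a=(a_1\cdots a_b)^{1/b}$.

\paragraph{Transfer of the certificate.}
By multilinearity, $F(\theta(p))$ is a linear function of $p^{\otimes2b}$. Its coefficients have modulus at most $(nN)^b$, because $|\theta(\be_z)|\le\sqrt{nN}$. For $\nu\in\mC$, the tensors $\int p^{\otimes2b}\rd\nu$ and $\int p_\rho^{\otimes2b}\rd\mu$ are within $2\tau$ in $\ell^1$. Therefore
\begin{equation}\label{eq:transfer}
\int F(\theta(p))\,\rd\nu(p)\le(b\bar a)^{2b}+2\tau(nN)^b=(b\bar a)^{2b}+n^{-b}.
\end{equation}

\paragraph{A net for all consistent priors.}
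Take the union of the nets in Theorem~\ref{thm:cert}(ii) for $s=2^{-l}$, $0\le l\le\lceil\log_2n\rceil$. Project its points onto the compact convex set $\theta(\mQ)$. This does not increase their distances to points of $\theta(\mQ)$. Since $F\le1$ on $\mathbb B$, we obtain a set $\mN\subset\mQ$ with $\log|\mN|\le Cb^2m\log(bmn)$ and
\[
\min_{p'\in\mN}|\theta(p)-\theta(p')|\le112b\,F(\theta(p))^{1/(2b)}+56b/n\qquad(p\in\mQ).
\]
Jensen's inequality and \eqref{eq:transfer} now give
\[
\int\min_{p'\in\mN}\|p-p'\|_{\hat\pi}^2\,\rd\nu(p)\le CLb^2\Big(b^2\bar a^2+\frac1n\Big).
\]
For $p,p'\in\mQ$, the inequalities $\sum_z(\sqrt p-\sqrt{p'})^2\le\KL(p\|p')\le\sum_z(p-p')^2/p'$ imply
\[
\frac1{4L}\|p-p'\|_{\hat\pi}^2\le\KL(p\|p')\le L\|p-p'\|^2_{\hat\pi}.
\]
The Bayes risk is at most the risk of the predictor in Lemma~\ref{lem:mix} applied to $\mN$. Hence
\[
\mB(\nu)\le4L\left[\frac{\log|\mN|}{n+1}+CL^2b^2\Big(b^2\bar a^2+\frac1n\Big)\right].
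\]
Let $\epsilon\to0$ and take the infimum over $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The first inequality in \eqref{eq:decomp} follows from Lemma~\ref{lem:debruijn}, since $\beta\ge\beta_0$ and $1-\delta\ge1/2$. For the second, compare the joint law of $(z(\bx),\bx(\delta))$ under $\rho$ with the law of $(z,\alpha(\delta)\bc_z+\sigma(\delta)\eps)$ for $z\sim\hat q$. By the chain rule and convexity, their divergence is at most
\[
\KL(p^0_\rho\|\hat q)+\frac{\alpha^2(\delta)}{2\sigma^2(\delta)}\,\E_{\bx\sim\rho}|\bx-\bc_{z(\bx)}|^2 .
\]
Discarding the label can only decrease the divergence.

\paragraph{Quantization error I.}
Put $h=\sigma(\delta)/\sqrt n$, and partition $\mM$ into at most $A_\mM h^{-d}$ sets of diameter at most $2h$. The codewords and the test query are i.i.d.\ from $\int\rho\,\rd\mu$. A set of mass $w$ contains the query and no codeword with probability $w(1-w)^N\le1/N$. Thus
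\[
\E|\bx-\bc_{z(\bx)}|^2\le4h^2+4A_\mM h^{-d}/N\le4(1+A_\mM)h^2,
\]
and term I is at most $2(1+A_\mM)/n$.

\paragraph{Term II outside $\Omega$.}
Condition on the codebook. The expected $\ell^1$ error of an empirical law on $N^{2b}$ points is at most $\sqrt{N^{2b}/(K-N)}\le\tau^2$, and a Markov kernel does not increase this error. Hence $\mathbb P(\Omega^c)\le\tau$. We always have $\hat q\ge1/(LnN)$. The contribution of $\Omega^c$ to term II is therefore at most $\tau\log(LnN)\le C/n$.

\paragraph{Term II on $\Omega$.}
Here $p^0_\rho\le2p_\rho\le2L\hat\pi$, so
\[
\|p_\rho-p_\rho^0\|_{\hat\pi}^2\le\frac1{n^2}\sum_z\frac{N^{-2}+p^0_\rho(z)^2}{\hat\pi(z)}\le\frac{n+2L}{n^2}.
\]
Since $\hat q\ge\hat\pi/L$, it follows that
\[
\KL(p^0_\rho\|\hat q)\le L\|p^0_\rho-\hat q\|_{\hat\pi}^2\le2L\|p_\rho-\hat q\|_{\hat\pi}^2+C/n .
\]
The context labels have law $(p_\rho^0)^{\otimes n}\le(1-1/n)^{-n}p_\rho^{\otimes n}\le4p_\rho^{\otimes n}$. Let $\nu_0$ be the law of $p_\rho$, which belongs to $\mC$. Given $\mathfrak S$, term II is then at most $8L\,\mB(\nu_0,q_{\hat\nu})+C/n$. Lemma~\ref{lem:saddle} and Proposition~\ref{prop:easy} yield \eqref{eq:oracle}.

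\paragraph{Choice of $m$.}
Under Assumption~\ref{ass:dim}, $(\prod_jr(m^j))^{2/b}\le A^2m^{-(b+1)/k}$. Take $m=\lceil2n^{k/(b+1+k)}\rceil$. Since $b^42^{-(b+1)/k}$ is bounded in terms of $k$, we obtain \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}: Hiding an Atom}\label{app:hide}

In this subsection $\alpha=(\alpha_0,\dots,\alpha_b)$ denotes a multi-index. It is \emph{even} if all its entries are even.

\begin{lemma}[A dominant term]\label{lem:dominant}
There is $W_0=W_0(b)\ge1$ with the following property. Let $f=\sum_\alpha f_\alpha s^\alpha$ be a nonzero polynomial of degree at most $2b+1$ in $s_0,\dots,s_b$, and let $u\in(0,\infty)^{b+1}$. There are integer powers of two $u'_j\in[u_j,W_0u_j]$ such that one of the numbers $|f_\alpha|(u')^\alpha$ is at least twice the sum of the others.
\end{lemma}

\begin{proof}
Round each $u_j$ up to a power of two and multiply it by $2^{l(2b+2)^j}$, where $l\ge0$ is an integer. The base-two logarithms of the nonzero terms are affine functions of $l$ with distinct integer slopes. Let $J$ be the number of monomials of degree at most $2b+1$. Two given nonzero terms are within a factor $2J$ of each other for at most $2\log_2(2J)+1$ values of $l$. Hence for some $l\le J^2(2\log_2(2J)+1)$ no two are, and this $l$ works.
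\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Put $C_0=W_0^{2b+1}$, $W=2C_0$ and $c_b=2^{-b-3}C_0^{-2}$. Let $\phi(x)$ be the vector of all monomials in $x\in\R^m$ of degree at most $2b+1$ that have an odd exponent. It suffices to prove that $-\phi(x_0)$ lies in the convex hull of $\phi(X)$. We can then average a representing measure on $X$ with the point mass at $x_0$.

Suppose that this fails. By separation, some linear combination $H$ of these monomials satisfies $H(x)>-H(x_0)$ on $X$. As $0\in X$ and $H(0)=0$, we have $H(x_0)>0$, and we may normalize $H(x_0)=1$. Thus $Q=1+H$ is nonnegative on $X$, $Q(0)=1$ and $Q(x_0)=2$. For $i\in[m]^b$, write
\[
f_i(s)=Q\Big(s_0\frac\one m+\sum_{j=1}^bs_j\be_{i_j}\Big)=\sum_\alpha f_{i,\alpha}s^\alpha .
\]

\paragraph{Bounds on the coefficients.}
Consider scale vectors $u$ whose entries are at least $a^b/W$ and satisfy $u_0\le a$ and $u_j\le a^j$ for $j\ge1$. Define
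\[
\Psi(u)=\max\{|f_{i,\alpha}|u^\alpha:\ i\in[m]^b,\ \alpha\text{ even}\}\ge1 .
\]
Apply Lemma~\ref{lem:dominant} to $f_i$ and $u$. Every sign change of $u'$ gives a point of $X$, and there $f_i$ has the sign of its dominant term. Since $Q\ge0$ on $X$, the dominant term is even. Consequently
\begin{equation}\label{eq:even}
|f_{i,\alpha}|u^\alpha\le C_0\Psi(u)\qquad\text{for all }i,\alpha .
\end{equation}

A point of $X$ with $s_0=0$ has at most $b$ nonzero coordinates. Changing their signs keeps it in $X$, and the average of $Q$ over these sign changes is $1$. Hence $0\le Q\le2^b$ at such points. Applying Lemma~\ref{lem:dominant} to $f_i(0,s_1,\dots,s_b)$ gives
\begin{equation}\label{eq:sparse}
|f_{i,\alpha}|u^\alpha\le2^{b+1}\qquad\text{whenever }\alpha_0=0 .
\end{equation}

Finally, fix $j\ge1$. At $s_j=0$, the average of $\partial f_i/\partial s_j$ over $i_j\in[m]$ equals $\partial f_i/\partial s_0$. Suppose that $\alpha_0\ge1$ and $\alpha_j=0$, and obtain $\alpha'$ by moving one unit from $\alpha_0$ to $\alpha_j$. Comparing coefficients shows that
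\begin{equation}\label{eq:swap}
|f_{i',\alpha'}|\ge|f_{i,\alpha}|\qquad\text{for some }i'\in[m]^b .
\end{equation}

\paragraph{The maximizing exponents.}
Call $u$ \emph{large} if $\Psi(u)>2^{b+1}$. Let $u$ be large, and let $(i,\alpha)$ attain $\Psi(u)$. By \eqref{eq:sparse}, $\alpha_0\ge2$. If $\alpha_j=0$, then \eqref{eq:swap} and \eqref{eq:even} give $\Psi(u)u_j/u_0\le C_0\Psi(u)$. An even $\alpha$ has degree at most $2b$, so we conclude that
\begin{equation}\label{eq:slopes}
\alpha_j\ge2\ \text{ if }u_j>C_0u_0,\qquad\quad2\le\alpha_0\le2\,\#\{j\ge1:u_j\le C_0u_0\}.
\end{equation}
The function $\log\Psi$ is nondecreasing and piecewise linear in the variables $\log u_j$. Along a coordinate line, its slope away from breakpoints is the corresponding entry of a maximizing exponent.

\paragraph{Two estimates of the same value.}
Let $R=a^{(b+1)/2}$, and define $u^*$ by $u_0^*=R/C_0$ and $u_j^*=\min(a^j,R)$. Suppose that $u^*$ is large. For each $j$ with $a^j>R$ in turn, raise $u_j$ from $R$ to $a^j$. The vector stays large, so the first part of \eqref{eq:slopes} gives
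\begin{equation}\label{eq:up}
\Psi(R/C_0,a,\dots,a^b)>2^{b+1}\prod_{j:\,a^j>R}(a^j/R)^2 .
\end{equation}
Next consider $\psi(v)=\max\{\Psi(v/C_0,a,\dots,a^b),2^{b+1}\}$ for $a^b/2\le v\le R$. By the second part of \eqref{eq:slopes}, $\psi(a^b/2)=2^{b+1}$, and the slope of $\log\psi$ in $\log v$ is at most $2\,\#\{j:a^j\le v\}$. Integration gives
\begin{equation}\label{eq:down}
\Psi(R/C_0,a,\dots,a^b)\le2^{b+1}\prod_{j:\,a^j<R}(R/a^j)^2 .
\end{equation}
The products in \eqref{eq:up} and \eqref{eq:down} are equal, because $R$ is the geometric mean of $a,\dots,a^b$. This contradiction shows that $u^*$ is not large.

By \eqref{eq:even} at $u^*$, the coefficient of $s_0^l$ in $Q(s_0\one/m)$ has modulus at most $2^{b+1}C_0(C_0/R)^l$. Since $t_0\le c_bR$,
\[
|Q(x_0)-1|\le2^{b+1}C_0\sum_{l\ge1}(C_0c_b)^l\le\tfrac12 .
\]
This contradicts $Q(x_0)=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

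All hard tasks are supported on the segment $[0,1]\be_1$, and $\bar\rho$ is uniform on it. The other coordinates of $\bx(t)$ are noise independent of the task. By Jensen's inequality, we may average the first component of a score estimate over those coordinates and take $D=1$. Throughout, $n$ is sufficiently large and $1\le m\le n$.

Divide $[0,1]$ into $m$ equal intervals. For $u\in[-\frac12,\frac12]^m$, let $\rho^u$ have density $1+u_i$ on the left half of the $i$th interval and $1-u_i$ on its right half. These tasks satisfy Assumption~\ref{ass:reg}, and the squared distance between $\rho^u$ and $\rho^{u'}$ is $|u-u'|^2/m$.

\begin{lemma}[From scores to parameters]\label{lem:decode}
Let $\delta\le n^{-3}$. Every measurable function $T$ on $\R\times[\delta,1]$ determines a vector $\hat u$ such that, for all $u\in[-\frac12,\frac12]^m$,
\[
\frac{|\hat u-u|^2}m\le C\log n\int_\delta^1\!\!\int|T-S_{\rho^u}|^2\,\rd\rho^u_t\,\rd t+Cn^{-4}.
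\]
The constant $C$ depends only on $\beta_1$.
\end{lemma}

\begin{proof}
Let $t_*=c_0/(m^2\log n)$, with $c_0=c_0(\beta_1)$ so small that $\sigma(t)/\alpha(t)\le1/(8m\sqrt{\log n})$ for $t\le t_*$. For large $n$ we have $\delta\le t_*/2$. Fix $t\in[t_*/2,t_*]$. Let $g(x)=\alpha(t)p_{\rho^u,t}(\alpha(t)x)$, which is the density of $\bx+(\sigma(t)/\alpha(t))\eps$. The added noise exceeds $1/(4m)$ in modulus with probability at most $2n^{-2}$.

Let $x_i<x_i'$ be the midpoints of the two halves of the $i$th interval. Then $g(x_i)=1+u_i+O(n^{-2})$ and $g(x_i')=1-u_i+O(n^{-2})$, and $g\ge1/4$ on $[x_i,x_i']$. With $I_i=[\alpha(t)x_i,\alpha(t)x_i']$, this gives
\[
-\int_{I_i}S_{\rho^u}(y,t)\,\rd y=\log\frac{g(x_i)}{g(x_i')}=\log\frac{1+u_i}{1-u_i}+O(n^{-2}).
\]
Put $\hat u_i(t)=\tanh(-\frac12\int_{I_i}T(y,t)\,\rd y)$, or $0$ if the integral does not exist. The intervals $I_i$ are disjoint and have length at most $1/(2m)$, and $p_{\rho^u,t}\ge1/4$ on them. Since $\tanh$ is $1$-Lipschitz, the Cauchy--Schwarz inequality gives
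\[
\frac{|\hat u(t)-u|^2}m\le\frac C{m^2}\int|T-S_{\rho^u}|^2\,\rd\rho^u_t+Cn^{-4}.
\]
Let $\hat u$ be the average of $\hat u(t)$ over $[t_*/2,t_*]$, and apply Jensen's inequality.
\end{proof}

For an orthogonal matrix $U$ and a vector $\theta$ with $\|\sqrt mU\theta\|_\infty\le1/2$, write $\rho[\theta]=\rho^{\sqrt mU\theta}$. The map $\theta\mapsto\rho[\theta]$ is an affine isometry. By Lemma~\ref{lem:decode}, every learner yields an estimator $\hat\theta$ of the test parameter such that, for any meta-distribution on these tasks,
\begin{equation}\label{eq:reduce}
\E|\hat\theta-\theta|^2\le C\log n\;\E_{\mathfrak S}\,\mE_n(T_{\mathfrak S})+Cn^{-4}.
\end{equation}

Put $\kappa=1/(4\sqrt n)$. Suppose that $\theta$ is uniform on $\{\pm\kappa\}^m$ and that $\mathfrak S$ is independent of $\theta$. Adjacent vertices give tasks with $\KL\le\chi^2\le8\kappa^2=1/(2n)$. By Pinsker's inequality, their context laws are within $1/2$ in total variation. Each sign is therefore estimated incorrectly with probability at least $1/4$, and
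\begin{equation}\label{eq:assouad}
\E|\hat\theta-\theta|^2\ge m\kappa^2/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take
\[
m=\big\lfloor n^{k/(b+1+2k)}/\log^4n\big\rfloor,\qquad a=(m\log^3m)^{-1/k},\qquad t_0=m\kappa .
\]
Then $t_0a^{-(b+1)/2}\le\kappa(m\log^3n)^{(b+1+2k)/(2k)}\to0$, so Proposition~\ref{prop:hide} applies, with $x_0=\kappa\one$. Let $\lambda$ be the resulting measure and $X'=X\cup\{x_0\}$. Let $U$ be the orthogonal discrete cosine matrix, whose entries have modulus at most $\sqrt{2/m}$. For $x\in X'$ and $\omega\in\{\pm1\}^m$,
\[
\|\sqrt mU(\omega\odot x)\|_\infty\le\sqrt2\|x\|_1\le3\sqrt2\,Wa\le\tfrac12 .
\]
Let $\mu_\omega$ be the law of $\rho[\omega\odot x]$ for $x\sim\lambda$.

We check Assumption~\ref{ass:dim}. Let $g=|\Gamma|+1=O(\log m)$ and $M_j=(g^2m)^j$. The set $X'$ has diameter at most $6Wa$. For $1\le j\le b$, group its points by $(s_0,s_1,i_1,\dots,s_j,i_j)$, where $x_0$ has $s=(t_0,0,\dots,0)$. There are at most $g^{j+1}m^j\le M_j$ groups. Each has diameter at most $4Wa^{j+1}$, and for $j=b$ each is a single point. Thus $r(M)=0$ for $M\ge M_b$. If $M_j\le M<M_{j+1}$ with $0\le j<b$, then
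\[
r(M)\le6Wa^{j+1}\le6W\Big(\frac{g^2}{\log^3m}\Big)^{(j+1)/k}M^{-1/k}\le AM^{-1/k}
\]
for large $n$.

The density of $B$ samples from $\rho[\theta]$ is a polynomial of degree at most $2b+1$ in $\theta$. By Proposition~\ref{prop:hide}, the law of $\mathfrak S$ is therefore the same for all $\omega$. Draw $\omega$ uniformly. With probability at least $1/2$, independently of $\omega$ and $\mathfrak S$, the test task has $x=x_0$ and hence parameter $\kappa\omega$. By \eqref{eq:assouad}, $\E|\hat\theta-\theta|^2\ge m/(128n)$. Now \eqref{eq:reduce} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $U=I$ and
\[
c_1=\min\{1,8A^24^{-1/k}\},\qquad m=\max\big\{1,\lfloor\tfrac12c_1n^{k/(2h+k)}\rfloor\big\},\qquad v=m\kappa^2\le\tfrac1{16}n^{-2h/(2h+k)}.
\]
Let $\xi$ be the random sign vector of Lemma~\ref{lem:code}, and let $\mu_\omega$ be the law of $\rho[\kappa\,\omega\odot\xi]$. Its support has at most $2(2m)^h$ elements and diameter at most $2\sqrt v$. If $m\ge2$, then $(2m)^{1+2h/k}\le c_1n$, which implies $2\sqrt v\le A(2(2m)^h)^{-1/k}$. If $m=1$, the support has two elements at distance $2\kappa\le A$. In both cases Assumption~\ref{ass:dim} holds.

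Let $Q_\omega$ be the law of an episode under $\mu_\omega$, and let $Q_*$ be its law when $\theta$ is uniform on $\{\pm\kappa\}^m$. Write the density of $\rho[\theta]$ as $1+f_\theta$, where $\int f_\theta=0$ and $\|f_\theta\|_2^2=v$. The density of an episode is
\[
\sum_{I\subset[B]}\E_\theta\prod_{l\in I}f_\theta(y_l).
\]
Terms with different $I$ are orthogonal in $L^2([0,1]^B)$, and the term indexed by $I$ has norm at most $v^{|I|/2}$. Terms with $|I|\le2h+1$ are the same for $Q_\omega$ and $Q_*$. Hence
\[
\mathrm{TV}(Q_\omega,Q_*)^2\le\sum_{j\ge2h+2}\binom Bjv^j .
\]
The sum is zero if $B\le2h+1$. Under the other hypothesis, $Bv\le1/16$ and the sum is at most $(Bv)^{2h+2}$. In both cases,
\[
\mathrm{TV}(Q_\omega^{\otimes K},Q_*^{\otimes K})\le K\,\mathrm{TV}(Q_\omega,Q_*)\le16^{-h-1}\le1/256 .
\]

Draw $\omega$ uniformly, so that the test parameter is uniform on $\{\pm\kappa\}^m$. Project $\hat\theta$ onto $[-\kappa,\kappa]^m$, which does not increase its squared error and bounds it by $4v$. Replacing $\mathfrak S$ by an independent draw from $Q_*^{\otimes K}$ changes the expected squared error by at most $4v/256$. By \eqref{eq:assouad}, $\E|\hat\theta-\theta|^2\ge v/8$. Since $v=m/(16n)$ and $m\ge\frac14c_1n^{k/(2h+k)}$, the claim follows from \eqref{eq:reduce}.
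\end{proof}

\section{Auxiliary Lemmas}

The following known results were used above.

\begin{lemma}[De Bruijn identity; see \cite{songml}]\label{lem:debruijn}
For compactly supported distributions $\rho,\rho'$ on $\R^D$ and $0<\delta<1$,
\[
\frac12\int_\delta^1\beta(t)\int|S_\rho-S_{\rho'}|^2\,\rd\rho_t\,\rd t=\KL(\rho_\delta\|\rho'_\delta)-\KL(\rho_1\|\rho'_1).
\]
\end{lemma}

\begin{lemma}[Progressive mixture; see \cite{yb}]\label{lem:mix}
Let $\mN$ be a finite set of positive distributions on $[N]$. There is a predictor $q$, with values in the convex hull of $\mN$, such that for every distribution $p$ on $[N]$,
\[
\E_{\bz\sim p^{\otimes n}}\KL(p\|q(\bz))\le\min_{p'\in\mN}\KL(p\|p')+\frac{\log|\mN|}{n+1}.
\]
One may take the average of the posterior predictive distributions after $0,\dots,n$ observations, under the uniform prior on $\mN$.
\end{lemma}

\begin{lemma}[Limited independence \cite{abi}]\label{lem:code}
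For all integers $m,h\ge1$, there is a random vector $\xi\in\{\pm1\}^m$ taking at most $2(2m)^h$ values such that any set of at most $2h+1$ of its coordinates consists of independent uniform signs.
\end{lemma}

\end{document}
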